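# Halpern's Iteration for Sunny Retractions without a Bregman Function: Convergence Theorems and Sharp Counterexamples

Claude

*Autonomous unpublished manuscript*

We prove that Halpern's iteration, with vanishing nonsummable weights, converges for every continuous sunny retraction of a real Banach space if and only if the space has dimension at most two. In $\mathbb R^3$ it can diverge for a $(1+\varepsilon)$-Lipschitz sunny retraction onto a half-space. In every Banach space it converges for the retractions obtained by replacing the gradient of a Bregman function with a pointwise uniformly monotone mapping. As an application, we consider $N\ge2$ closed convex sets with a common point in a Hilbert space, and the oblique projections defined by $I+B$ with $B$ skew-adjoint. For regular weights, such as $1/(n+1)$, the iteration of their product converges strongly if $\|B\|<\tan(\pi/2N)$. This constant cannot be increased.

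## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $F(T)$ is the fixed point set of a mapping $T$. We write $\widehat F(T)$ for the set of weak limits of sequences $\{x_n\}$ with $\|x_n-Tx_n\|\to0$. A differentiable convex function $f:E\to\mathbb R$ has *Bregman distance*
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
A mapping $T:E\to E$ with a fixed point is called

(i) *right quasi-Bregman nonexpansive* if $D_f(Tx,p)\le D_f(x,p)$ for all $x\in E$ and $p\in F(T)$;

(ii) *right Bregman strongly nonexpansive* if this inequality holds for all $p\in\widehat F(T)$ and if, for such $p$ and bounded $\{x_n\}$, the condition $D_f(x_n,p)-D_f(Tx_n,p)\to0$ implies $D_f(x_n,Tx_n)\to0$;

(iii) a *sunny retraction* [1, 2] if $T(Tx+t(x-Tx))=Tx$ for all $x\in E$ and $t\ge0$.

Halpern's iteration [3] with anchor $u$ and starting point $x_1$ is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge1. \tag{1}$$
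We always assume that
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{2}$$
In the classical theorems for nonexpansive mappings, the limit is the image of $u$ under the sunny nonexpansive retraction onto $F(T)$ (see, e.g., [4, 5]).

In [6, Theorem 11], Zegeye and Shahzad considered (1) for a product $T=T_N\circ\cdots\circ T_1$ of right Bregman strongly nonexpansive mappings in a reflexive space, with $\widehat F(T_\nu)=F(T_\nu)$ and a common fixed point. Under smoothness, growth and convexity conditions on $f$, their theorem asserts strong convergence. By [6, Remark 12 and Lemma 6], the limit $p$ is determined by
$$\nabla f(p)\in K,\qquad \langle y-\nabla f(p),u-p\rangle\le0\quad\forall y\in K, \tag{3}$$
where $K=\nabla f(F(T))$. Thus $u\mapsto p$ is again a sunny retraction, of the kind studied by Martín-Márquez, Reich and Sabach [7], although it need not be nonexpansive and its range need not be convex.

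Later work on Bregman strongly nonexpansive mappings, such as [8, 9], retains the function $f$. Resolvents in which a general monotone mapping replaces $\nabla f$ were studied by Bauschke, Wang and Yao [10] and by Bùi and Combettes [11]. The algorithms of [11] add corrective metric projections. Products of oblique projections onto subspaces occur, under smallness conditions, in Schwarz methods [12]. Bravo, Cominetti and Lee [13] obtained residual bounds for Halpern's iteration with general Lipschitz mappings.

A distinctive feature of [6] is that $f$ does not occur in the scheme. Nor does it occur in the definition of a sunny retraction. This suggests the following question: *how far can the Bregman function be dispensed with when (1) is applied to sunny retractions and their products?*

We show that for a single continuous sunny retraction of the plane it can be dropped altogether, with no assumption on the range (Theorem 7). In dimension three it cannot, even if the Bregman inequality holds up to a factor $1+\varepsilon$ (Theorem 8). In every dimension, a single retraction needs only pointwise uniform monotonicity of the mapping that replaces $\nabla f$ in (3) (Theorem 10). For products of $N$ retractions in a Hilbert space, with a linear replacement for $\nabla f$ and regular weights, we find the exact threshold for its skew part (Theorems 13 and 14).

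## 2. Preliminaries

Let $R$ be a sunny retraction and $F=F(R)=R(E)$. For $x\notin F$, the *ray through $x$* is $\{Rx+t(x-Rx):t>0\}$. It has *base* $Rx$ and *direction* $e(x)=(x-Rx)/\|x-Rx\|$.

**Lemma 1.** *Rays do not meet $F$, and two rays that meet coincide. If $R$ is continuous and a sequence of rays has bases tending to $q$ and directions tending to $e$, then $R(q+te)=q$ for all $t\ge0$.*

*Proof.* Each point of a ray is mapped to the base, so it is not fixed and it determines the ray. The last assertion follows by passing to the limit. □

**Definition 2.** A mapping $R:E\to E$ has *kernel* $\Phi:E\to E^*$, relative to a convex set $K\subset E^*$, if
$$\Phi(Rx)\in K,\qquad\langle y-\Phi(Rx),x-Rx\rangle\le0\quad\forall x\in E,\ y\in K. \tag{4}$$
We call $\Phi$ *pointwise uniformly monotone* if, for all $p\in E$ and $t>0$,
$$\inf\{\langle\Phi x-\Phi p,x-p\rangle:\|x-p\|\ge t\}>0 .$$
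Examples are strongly monotone mappings and the gradients of the totally convex functions used in [6].

**Lemma 3.** *If $\Phi$ is strictly monotone and (4) holds, then $R$ is a sunny retraction onto $\Phi^{-1}(K)$.*

*Proof.* If $z$ and $z'$ both satisfy (4) in place of $Rx$, adding their inequalities gives $\langle\Phi z-\Phi z',z-z'\rangle\le0$. So (4) determines $Rx$. The condition is satisfied by $x$ itself when $\Phi x\in K$, and it is preserved when $x-Rx$ is multiplied by $t\ge0$. □

**Lemma 4** (see [14]). *Let $H$ be a real Hilbert space, let $\Phi=I+B$ with $B$ bounded, linear and skew-adjoint, and let $C\subset H$ be nonempty, closed and convex. For each $x$ there is a unique $R_Cx\in C$ such that*
$$\langle\Phi(c-R_Cx),x-R_Cx\rangle\le0\quad\forall c\in C. \tag{5}$$
*The mapping $R_C$ is Lipschitz.*

By Lemma 3, the *oblique projection* $R_C$ is a sunny retraction onto $C$ with kernel $\Phi$.

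**Lemma 5.** *Let $\mu_k\ge0$ satisfy $\mu_{k+1}\le\beta_k\mu_k+\epsilon_k$, where $\beta_k\in(0,1)$, $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\{\mu_k\}$ converges. Its limit is $0$ if $\prod\beta_k=0$.*

*Proof.* Use $\mu_{l+1}\le\mu_k\prod_{j=k}^l\beta_j+\sum_{j\ge k}\epsilon_j$, letting first $l$ and then $k$ tend to infinity. □

For $N\ge2$, put $\gamma=1/N$ and write
$$(1-s)^\gamma=1-\sum_{k\ge1}\kappa_ks^k,\qquad(1-s)^{\gamma-1}=\sum_{k\ge0}q_ks^k. \tag{6}$$
Then $\kappa_k>0$, $\sum\kappa_k=1$, and $q_k=1-\kappa_1-\dots-\kappa_k\in(0,1]$. We shall test variational inequalities against averages of earlier iterates and estimate the result by Fourier analysis. This is the multiplier idea of Zames and Falb [15]. The sharp constant comes from the choice (6).

**Lemma 6.** *Let $\Phi=I+B$ be as in Lemma 4, with $\|B\|<\tan(\pi/2N)$. Let $w_j\in H$, with $w_j=0$ for $j\le0$, and put*
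$$\xi_j=w_j-\sum_{k\ge1}\kappa_kw_{j-kN},\qquad S_J=\sum_{j=1}^J\langle\Phi\xi_j,w_j-w_{j-1}\rangle .$$
*There is $C_0>0$, depending only on $N$ and $\|B\|$, such that*
$$\|w_j-w_{j-l}\|^2\le C_0\,l^\gamma S_J\qquad(1\le j\le J,\ l\ge1). \tag{7}$$
*In particular, $S_J\ge0$.*

*Proof.* On the unit disc consider
$$Q(s)=\frac{(1-s^N)^\gamma}{1-s}=\prod_{k=1}^{N-1}\left(\frac{1-e^{2\pi ik/N}s}{1-s}\right)^{\gamma},\qquad Q(0)=1.$$
The $k$th fraction maps the disc onto the half-plane $\pi k/N-\pi<\arg z<\pi k/N$. Adding arguments gives $|\arg Q|\le\pi/2-\pi/2N$. Hence
$$\operatorname{Re}Q-\|B\|\,|\operatorname{Im}Q|\ge c_0|Q|,\qquad c_0:=\sin\frac{\pi}{2N}-\|B\|\cos\frac{\pi}{2N}>0 .$$
Also $|Q(s)|\le N^\gamma|1-s|^{\gamma-1}$. By dominated convergence, the Fourier series of $Q(e^{i\tau})$ is given by the Taylor coefficients of $Q$.

Complexify $H$, and put $d_j=w_j-w_{j-1}$ and $\hat d(\tau)=\sum_{j=1}^Jd_je^{ij\tau}$. The sequence $\{\xi_j\}$ is the convolution of $\{d_j\}$ with the coefficients of $Q$. Since $\langle B\hat d,\hat d\rangle$ is purely imaginary,
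$$S_J=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big(Q(e^{i\tau})\langle\Phi\hat d,\hat d\rangle\big)\,d\tau\ \ge\ \frac{c_0}{2\pi}\int_{-\pi}^\pi|Q(e^{i\tau})|\,\|\hat d\|^2d\tau .$$
The vector $w_j-w_{j-l}$ is a sum of at most $l$ consecutive Fourier coefficients of $\hat d$. The Cauchy–Schwarz inequality therefore gives
$$\|w_j-w_{j-l}\|^2\le\frac{S_J}{2\pi c_0}\int_{-\pi}^\pi\frac{\min\{l,\pi/|\tau|\}^2}{|Q(e^{i\tau})|}\,d\tau .$$
Near $0$ we have $1/|Q(e^{i\tau})|=O(|\tau|^{1-\gamma})$. Elsewhere this function is integrable, since its singularities have order $\gamma<1$. So the last integral is $O(l^\gamma)$. □

## 3. Main Results

**Theorem 7.** *Let $R$ be a continuous sunny retraction of $\mathbb R^2$ onto a set $F$. Let $T:\mathbb R^2\to\mathbb R^2$ satisfy $Tx\in[Rx,x]$ for all $x$ and $\widehat F(T)=F$; for instance, $T=R$. Then, for all $u$, $x_1$ and weights satisfying (2), the sequence (1) converges to $Ru$.*

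*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $\det(x,y)=\operatorname{Im}(\bar xy)$. Translate so that $u=0$. Then $x_{n+1}=(1-\alpha_n)Tx_n$.

*Step 1. If $\{x_n\}$ is bounded, then $d_n:=|x_n-Rx_n|\to0$.* We have $RTx_n=Rx_n$, and $R$ is uniformly continuous on bounded sets. Hence
$$d_{n+1}\le d_n-|x_n-Tx_n|+o(1).$$
Given $\epsilon>0$, compactness and $\widehat F(T)=F$ provide $\eta>0$ such that $|x_n-Tx_n|\ge\eta$ whenever $d_n\ge\epsilon$. For large $n$, the sequence $d_n$ thus drops by at least $\eta/2$ whenever $d_n\ge\epsilon$, and otherwise rises by at most $o(1)$. So $\limsup d_n\le\epsilon$.

*Step 2. Reduction to a polygonal path.* Suppose that $0$ lies in the closure of the ray through some $x_m$. All later iterates then lie in the segment $\operatorname{conv}\{0,x_m,R0\}$, on which $R$ equals $R0$. Step 1 gives $x_n\to R0$. We assume from now on that this does not happen.

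Call $n$ *active* if $x_n\notin F$ and $\det(x_n,e(x_n))\ne0$. For every other $n$ we have $Tx_n=cx_n$ with $0<c\le1$. If only finitely many indices are active, then $x_n\to0$, and $R0=0$ by Step 1.

Otherwise let $n_1<n_2<\cdots$ be the active indices. Put $a_k=x_{n_k}$ and $b_k=Ta_k\neq a_k$. Let $r_k$ be the ray through $a_k$, let $e_k$ be its direction, and set
$$\ell_k(x)=\det(x,e_k),\qquad m_k=\ell_k(a_k)=\ell_k(b_k)\ne0 .$$
By (2),
$$a_{k+1}=\beta_{k+1}b_k,\qquad0<\beta_k<1,\qquad\prod_k\beta_k=0. \tag{8}$$
The iterates with $n_k<n\le n_{k+1}$ lie in $[a_{k+1},b_k]$.

The path $a_1,b_1,a_2,b_2,\dots$ avoids $0$. Choose a continuous argument along it, and put $\varphi_0=\arg a_1$ and $\varphi_k=\arg b_k=\arg a_{k+1}$. Continuing the argument from $b_k$ to infinity along $r_k$ gives a limit $\theta_k$ with $e_k=e^{i\theta_k}$. Call $k$ *positive* or *negative* according to the sign of $m_k$. Then
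$$\begin{aligned}&\varphi_k<\varphi_{k-1}<\theta_k<\varphi_k+\pi&&(k\text{ positive}),\\&\varphi_k-\pi<\theta_k<\varphi_{k-1}<\varphi_k&&(k\text{ negative}).\end{aligned}\tag{9}$$
A reflection interchanges the two signs, so each statement proved for one sign has a mirror image for the other.

*Step 3. Rays of one sign turn monotonically.* For positive $k$, consider
$$W_k=\{x:\det(b_k,x)\ge0,\ \ell_k(x)<m_k\}.$$
This convex set contains $0$ and $a_{k+1}$. Every point with $\det(b_k,x)>0$ and $\ell_k(x)=m_k$ lies on $r_k$. We claim that
$$l>k\text{ positive},\quad a_l\in W_k,\quad\varphi_{l-1}\ge\varphi_k\quad\Longrightarrow\quad\theta_l\ge\theta_k. \tag{10}$$
If not, then $\varphi_k<\theta_l<\theta_k<\varphi_k+\pi$, so $\det(b_k,e_l)>0$ and $\ell_k(e_l)>0$. The half-line $a_l+te_l$, $t>0$, then meets $r_k$, contrary to Lemma 1.

Now let $k$ be positive and $k+1,\dots,j$ negative. The mirror image of (10), applied to adjacent indices, gives $\theta_j\le\theta_{k+1}$. By (9),
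$$\varphi_k<\varphi_j<\theta_j+\pi\le\theta_{k+1}+\pi<\varphi_k+\pi .$$
Thus the path from $a_{k+1}$ to $a_{j+1}$ satisfies $\det(b_k,\cdot)>0$ except at its first point. It cannot leave $W_k$ along a segment directed towards $0$, by convexity. It cannot leave along a segment $[a_s,b_s]$ either: such a segment would meet $r_k$, whereas it lies in $r_s\cup F$ and $r_s\ne r_k$. So this part of the path stays in $W_k$.

We obtain, for either sign of $k$,
$$\ell_k(b_j)/m_k\le1\quad\text{if }j\ge k\text{ and }k+1,\dots,j\text{ have the sign opposite to that of }k. \tag{11}$$
Moreover, (10) now shows that $\theta_k$ is nondecreasing along the positive indices and nonincreasing along the negative ones. If $k<l$ are successive indices of the same sign, then (8) and (11), with $j=l-1$, give
$$|m_l|\le\beta_l|m_k|+|a_l|\,|e_l-e_k|. \tag{12}$$

*Step 4. The sequence is bounded.* Let $j\le k$ be positive, and let $c\in[a_j,b_j]$ satisfy $\varphi_k\le\arg c$. We claim that the half-line $b_k+te_k$, $t\ge0$, meets $(0,c]$.

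Since $\varphi_k\le\arg c<\theta_j\le\theta_k<\arg c+\pi$, this half-line contains a point $w=\rho c$ with $\rho>0$ and $\arg w=\arg c$. If $\theta_k=\theta_j$, then (12) gives $\rho=m_k/m_j\le1$. If $\theta_k>\theta_j$ and $\rho>1$, then
$$\ell_j(w)>m_j,\qquad\ell_j(e_k)<0,\qquad\det(c,e_k)>0 .$$
In that case $r_k$ meets $r_j$, which is impossible. This proves the claim. Note that $b_k\in[Rw,w]$.

If all indices have the same sign, the claim with $j=1$ and $c=b_1$ shows that $\{b_k\}$ is bounded, because $R([0,b_1])$ is compact.

Otherwise we may assume that some $j$ is positive and $j+1$ is negative. Let $D$ be a disc containing $[0,b_j]$ and $R([0,b_j])$. Apply the claim with $c=b_j$, and its mirror image with $c=a_{j+1}$. We get $b_k\in D$ for every positive $k\ge j$ with $\varphi_k\le\varphi_j$, and for every negative $k>j$ with $\varphi_k\ge\varphi_j$.

Next let $k>j$ be positive with $\varphi_k>\varphi_j$, and let $l$ be the last negative index before $k$. Then $l>j$ and $\varphi_j<\varphi_k<\varphi_l$. Hence $b_l\in D$, and $r_l$ meets $(0,b_j]$ at a point $w$ of argument $\varphi_j$. By (11), $b_k$ lies on the same side of the line of $r_l$ as $0$. It therefore lies in the triangle with vertices $0,w,b_l$, which is contained in $D$. The case of negative $k>j$ with $\varphi_k<\varphi_j$ is the same, using the last positive index before $k$. Thus $\{b_k\}$ and $\{x_n\}$ are bounded.

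*Step 5. The sequence converges.* The angle $\varphi_k$ increases only at negative indices. Along these, $\varphi_k<\theta_k+\pi$ and $\theta_k$ is nonincreasing. So $\{\varphi_k\}$ is bounded above, and similarly below. By (9), $\{\theta_k\}$ is bounded too.

Consider a sign that occurs infinitely often. Along its indices $\theta_k$ is monotone and bounded, so $e_k$ converges and the last terms in (12) are summable. By Lemma 5, $m_k$ converges along these indices. By (8), there is at least one such sign for which $m_k\to0$.

Fix $M>\sup|b_k|$. The point $v_k$ defined by $\ell_k(v_k)=m_k$ and $\langle v_k,e_k\rangle=M$ lies on $r_k$, and it converges along the indices of the given sign. Hence so does $Ra_k=Rv_k$. By Step 1, $a_k$ and $b_k$ converge along these indices to one point of $F$.

If both signs occur infinitely often, call the two limits $q_+$ and $q_-$. Applying (8) at the changes of sign gives $q_-\in[0,q_+]$ and $q_+\in[0,q_-]$, so $q_+=q_-$. In all cases, therefore, $x_n\to q$ for some $q\in F$.

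*Step 6. The limit is $R0$.* Suppose that $q\ne R0$. Then $q\ne0$. The sequence $\{e_k\}$ has at most two limit points, and by Lemma 1 neither equals $-q/|q|$. One of them satisfies $\det(q,e)=0$, so it equals $q/|q|$. Let $e'$ be the other one, or the same one if there is only one, and put $g=q/|q|+e'$. Then $\langle g,q\rangle>0$, and $\langle g,e_k\rangle>0$ for large $k$. For such $k$,
$$\langle g,b_{k+1}\rangle\le\langle g,a_{k+1}\rangle=\beta_{k+1}\langle g,b_k\rangle .$$
By (8) this forces $\langle g,q\rangle\le0$, a contradiction. □

In dimension three, rays can pass one another without meeting. The next construction truncates the classical fibration of $\mathbb R^3$ by skew lines (see [16]). A related spiralling instability is known for oblique reflection in the three-dimensional orthant [17].

**Theorem 8.** *For every $\varepsilon>0$ there are a sunny retraction $R$ of Euclidean $\mathbb R^3$ onto a closed half-space $F$ and a nonempty open set $U\subset\mathbb R^3\setminus F$ with the following properties.*

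(i) *$R$ is $(1+\varepsilon)$-Lipschitz and, for $f=\|\cdot\|^2$,*
$$D_f(Rx,p)+D_f(x,Rx)\le(1+\varepsilon)D_f(x,p)\qquad\forall x\in\mathbb R^3,\ p\in F.$$

(ii) *$R$ has a continuous injective kernel $\Phi$, with $F=\Phi^{-1}(K)$, such that*
$$\langle\Phi x-\Phi y,x-y\rangle\ge-\varepsilon\|\Phi x-\Phi y\|\,\|x-y\|\qquad\forall x,y.$$

(iii) *Let $u\in U$, and let $x_1$ be any point off the line through $u$ and $Ru$. For all weights satisfying (2), the sequence (1) with $T=R$ is bounded and does not converge.*

*Proof.* Fix $\delta\in(0,\pi/4)$, to be taken small. For $r>0$ and $\zeta\in\mathbb C$ put
$$\phi(r)=\min\Big\{\frac\pi2+\delta,\ \sin\delta\,\log^+\frac1r\Big\},\qquad w(\zeta)=e^{i\phi(|\zeta|)}\zeta,\quad w(0)=0.$$
If $|\zeta'|\le|\zeta|$ and $\zeta\neq0$, the inequality $r'\log(r/r')\le r-r'$ gives
$$\big|w(\zeta)-w(\zeta')-e^{i\phi(|\zeta|)}(\zeta-\zeta')\big|\le\sin\delta\,|\zeta-\zeta'| .$$
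Thus $w$ is injective, and the angle between $w(\zeta)-w(\zeta')$ and $\zeta-\zeta'$ is at most $\phi(|\zeta|)+\delta$.

Let $P\zeta=\zeta$ for $|\zeta|\le1$, and $P\zeta=(2-1/|\zeta|)\zeta/|\zeta|$ otherwise. This mapping is injective and is the gradient of a radial convex function, so it is monotone. Put $v=\frac\delta2\,w\circ P$. Then $v$ is continuous and injective, $|v|\le\delta$, and for some $r_0>0$,
$$v(\zeta)=\lambda\zeta\quad(|\zeta|\le r_0),\qquad\lambda=\tfrac\delta2e^{i(\pi/2+\delta)},\qquad\operatorname{Re}\lambda<0 .$$

Let $\Delta$ denote the difference of the values at two points. The angle between $\Delta v$ and $\Delta\zeta$ is at most $\pi/2+2\delta$. If both points lie in the closed unit disc, this was shown above. If not, $\phi$ vanishes at the larger value of $|P|$, so $\Delta v$ is within angle $\delta$ of $\Delta P$, which is within angle $\pi/2$ of $\Delta\zeta$. Hence
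$$\langle\Delta v,\Delta\zeta\rangle\ge-\sin2\delta\,|\Delta v||\Delta\zeta|,\qquad|\Delta\zeta+h\Delta v|\ge\cos2\delta\,|\Delta\zeta|\quad(h\ge0). \tag{13}$$
So $I+hv$ is injective for $h\ge0$. It is surjective by Brouwer's theorem, since $v$ is bounded.

On $\mathbb R^3=\mathbb C\times\mathbb R$ let $F=\{h\le0\}$. Let $R$ be the identity on $F$, and define
$$R(\zeta+hv(\zeta),h)=(\zeta,0)\qquad(h\ge0).$$
This is a sunny retraction onto $F$.

(i) Write $\xi=\zeta+hv(\zeta)$. For two points $(\xi,h)$ of the upper half-space, (13) gives $\cos2\delta\,|\Delta\zeta|\le|\Delta\xi|+\delta|\Delta h|$. So $R$ is Lipschitz with constant $\sqrt{1+\delta^2}/\cos2\delta$ on each of the two closed half-spaces, and hence on $\mathbb R^3$. For $x\notin F$ we have $x-Rx=h(v(\zeta),1)$. Therefore, for $p\in F$,
$$\langle x-Rx,p-Rx\rangle\le\delta\|x-Rx\|\,\|p-Rx\| .$$
It follows that $\|x-p\|^2\ge(1-\delta)(\|Rx-p\|^2+\|x-Rx\|^2)$.

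(ii) Put
$$\Phi(\zeta,h)=\big(v(\zeta),\,h-\tfrac12|v(\zeta)|^2\big),\qquad K=\{(\eta,t):t+\tfrac12|\eta|^2\le0\}.$$
Then $\Phi$ is continuous and injective, and $\Phi^{-1}(K)=F$. The vector $(v(\zeta),1)$ is an outer normal to $K$ at $\Phi(\zeta,0)$, so (4) holds. By (13),
$$\langle\Delta\Phi,\Delta x\rangle\ge-\sin2\delta\,|\Delta v||\Delta\zeta|-\delta|\Delta v||\Delta h|\ge-3\delta\|\Delta\Phi\|\,\|\Delta x\| .$$
Thus (i) and (ii) hold when $\delta$ is small.

(iii) Let $U=\{(\xi,h):h\operatorname{Re}\lambda<-1,\ |\xi|<r_0|1+h\lambda|\}$, and fix $u=(\xi,h)\in U$. Then $Ru=(\zeta^*,0)$, where $\zeta^*=\xi/(1+h\lambda)$ and $|\zeta^*|<r_0$.

Some iterate lies outside $F$, since otherwise $x_n\to u\notin F$. From that index on, $Rx_n=(\zeta_n,0)$ and
$$\zeta_{n+1}+\alpha_nh\,v(\zeta_{n+1})=\alpha_n\xi+(1-\alpha_n)\zeta_n. \tag{14}$$
Hence $|\zeta_{n+1}|\le(1-\alpha_n)|\zeta_n|+\alpha_n(|\xi|+h\delta)$, which proves boundedness.

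Suppose that $\{x_n\}$ converges, so that $\zeta_n\to\zeta$ for some $\zeta$. By (14),
$$(\zeta_{n+1}-\zeta_n)/\alpha_n\to\xi-\zeta-hv(\zeta).$$
This limit is zero because $\sum\alpha_n=\infty$, and so $\zeta=\zeta^*$. For large $n$, equation (14) becomes
$$(1+\alpha_nh\lambda)(\zeta_{n+1}-\zeta^*)=(1-\alpha_n)(\zeta_n-\zeta^*).$$
Since $h\operatorname{Re}\lambda<-1$, we have $|1+\alpha_nh\lambda|<1-\alpha_n$ for large $n$. So $|\zeta_n-\zeta^*|$ is eventually nondecreasing, and therefore eventually zero.

Let $L$ be the line through $u$ and $Ru$. By construction, $Rx\in L$ implies $x\in L$. By (1), $x_{n+1}\in L$ implies $Rx_n\in L$. Working backwards we get $x_1\in L$, contrary to the assumption. □

Combining the two theorems gives the following characterization.

**Corollary 9.** *For a real Banach space $E$ the following are equivalent, where $u$, $x_1$ and the weights satisfying (2) are arbitrary.*

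(i) *$\dim E\le2$.*

(ii) *For every continuous sunny retraction $T$ of $E$, the sequence (1) converges strongly to $Tu$.*

(iii) *For every Lipschitz sunny retraction $T$ of $E$ onto a closed half-space, the sequence (1) converges weakly.*

*Proof.* Theorem 7 shows that (i) implies (ii); in dimension one, apply it to $(s,t)\mapsto(Ts,t)$. Clearly (ii) implies (iii). If $\dim E\ge3$, write $E=\mathbb R^3\oplus Z$ with $Z$ closed, and put $T(x+z)=Rx+z$ with $R$ from Theorem 8. This is a Lipschitz sunny retraction onto a closed half-space. The $\mathbb R^3$-component of (1) is the iteration for $R$, so (iii) fails. □

Some structure is therefore needed from dimension three on. For a single retraction, however, the kernel need not be a gradient.

**Theorem 10.** *Let $E$ be a real Banach space, and let $R:E\to E$ have a pointwise uniformly monotone kernel $\Phi$. For all $u$, $x_1$ and weights satisfying (2), the sequence (1) with $T=R$ converges strongly to $p=Ru$. Moreover, $z_n=Rx_n$ satisfies*
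$$\langle\Phi z_n-\Phi p,z_n-p\rangle\le\langle\Phi z_1-\Phi p,z_1-u\rangle\prod_{j<n}(1-\alpha_j). \tag{15}$$

*Proof.* Put $y_n=\Phi z_n-\Phi p$, $w_n=z_n-u$ and $V_n=\langle y_n,w_n\rangle$. By (4) at $x=u$, we have $\langle y_n,u-p\rangle\le0$. So the left side of (15) is at most $V_n$.

Write $\beta=1-\alpha_n$, and apply (4) at $x=x_{n+1}$ with $y=\beta\Phi z_n+\alpha_n\Phi p\in K$. This gives
$$0\ge\langle\beta y_n-y_{n+1},\beta w_n-w_{n+1}\rangle=\beta\langle y_n-y_{n+1},w_n-w_{n+1}\rangle+\alpha_n(V_{n+1}-\beta V_n).$$
The first term on the right is nonnegative because $\Phi$ is monotone. Hence $V_{n+1}\le(1-\alpha_n)V_n$, which proves (15). Pointwise uniform monotonicity gives $z_n\to p$, and then (1) gives $x_n\to p$. □

**Remark 11.** With $\varepsilon=0$, the inequality in Theorem 8(i) would make $R$ right Bregman strongly nonexpansive. So the constant $1$ in that inequality cannot be increased, even for sunny retractions. Likewise, by Theorem 8(ii), the right angle in the definition of monotonicity cannot be replaced in Theorem 10 by any larger angle.

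The next example shows that Theorems 7 and 10 cover mappings to which [6] does not apply for any choice of $f$.

**Example 12.** In $\mathbb C$ let $\Phi x=(1+i\tan\phi)x$ with $0<\phi<\pi/2$, and let $R=R_C$, where $C$ is the closed unit disc. The ray with base $e^{is}$ has direction $n(s)=e^{i(s+\phi)}$.

Suppose that $R$ is right quasi-Bregman nonexpansive for a differentiable strictly convex $f$. Subtracting a linear function, we may assume that $\nabla f(0)=0$. Put $y(s)=\nabla f(e^{is})$. Taking $x=e^{is}+tn(s)$ in the defining inequality and letting $t\downarrow0$ gives
$$h(s):=\langle y(s),n(s)\rangle=\max_{p\in C}\langle\nabla f(p),n(s)\rangle\ge0 .$$
The function $h$ is Lipschitz. Since $h(\cdot)-\langle y(s),n(\cdot)\rangle$ is minimal at $s$, we have $h'(s)=\langle y(s),in(s)\rangle$ almost everywhere. Therefore
$$0=\int_0^{2\pi}\frac{d}{ds}f(e^{is})\,ds=\int_0^{2\pi}(h'\cos\phi+h\sin\phi)\,ds=\sin\phi\int_0^{2\pi}h\,ds .$$
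So $h=0$, and $\nabla f$ vanishes on $C$. This contradicts strict convexity.

## 4. Applications

*4.1. Convex Feasibility with Oblique Projections.* For a single retraction the limit $Ru$ can be evaluated directly. This is no longer so for a product, which is the case needed in feasibility problems. We consider the projections of Lemma 4. Every bounded coercive linear operator takes the form $I+B$ once its symmetric part is used as the inner product.

**Theorem 13.** *Let $C_1,\dots,C_N$, $N\ge2$, be closed convex subsets of a real Hilbert space with $F=\bigcap_\nu C_\nu\ne\emptyset$. Let $\Phi=I+B$, where $B$ is skew-adjoint and*
$$\|B\|<\tan\frac{\pi}{2N}.$$
*Assume (2) and*
$$0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1; \tag{16}$$
*for instance, $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$. Then, for all $u$ and $x_1$, the sequence (1) with $T=R_{C_N}\circ\cdots\circ R_{C_1}$ converges strongly to $R_Fu$.*

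*Proof.* Translate so that $R_Fu=0$. Then $0\in F$ and
$$\langle\Phi c,u\rangle\le0\qquad\forall c\in F. \tag{17}$$
Put $t_1=1$, $t_{n+1}=t_n/(1-\alpha_n)$, and $\sigma_n=\alpha_{n-1}t_n$ for $n\ge2$. Then $t_n\uparrow\infty$, and $\{\sigma_n\}$ is nondecreasing by the second inequality in (16). Define
$$z_{n,\nu}=R_{C_\nu}\cdots R_{C_1}x_n,\qquad w_{(n-1)N+\nu}=t_nz_{n,\nu}\qquad(1\le\nu\le N),$$
and $w_j=0$ for $j\le0$. With $\xi_j$ and $S_J$ as in Lemma 6, set
$$L_n=S_{nN}\ge0,\qquad\psi_n=\langle\Phi z_{n,1},u\rangle,\qquad\mu_n=\max_\nu\|z_{n,\nu}\| .$$

Let $j=(n-1)N+\nu$ with $n\ge2$. Since $0\in C_\nu$ and $\{t_n\}$ increases, each $w_{j-kN}$ belongs to $t_nC_\nu$. Hence so does their average $w_j-\xi_j$. Also $t_nx_n=w_{(n-1)N}+\sigma_nu$. Using $c=(w_j-\xi_j)/t_n$ in (5), we obtain
$$\langle\Phi\xi_j,w_j-w_{j-1}\rangle\le\begin{cases}\sigma_n\langle\Phi\xi_j,u\rangle,&\nu=1,\\0,&\nu\ge2.\end{cases}$$
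For $n\ge3$ it follows that
$$\frac{L_n}{\sigma_n}-\frac{L_{n-1}}{\sigma_{n-1}}\le\frac{L_n-L_{n-1}}{\sigma_n}\le\langle\Phi\xi_{(n-1)N+1},u\rangle .$$
By (6), $\sum_{n=1}^M\xi_{(n-1)N+1}=\sum_{n=1}^Mq_{M-n}t_nz_{n,1}$. So there is a constant $A$ such that
$$\frac{L_M}{\sigma_M}\le A+\sum_{n=1}^Mq_{M-n}t_n\psi_n\qquad(M\ge2).$$

The weights are nonincreasing, so
$$t_n\le t_M(1-\alpha_{M-1})^{M-n}\qquad(n\le M). \tag{18}$$
Together with (6), this gives $\sum_{n=1}^Mq_{M-n}t_n\le t_M\alpha_{M-1}^{\gamma-1}$. Fix $n_0\ge1$ and absorb the terms with $n<n_0$ into a constant $A(n_0)\ge0$, using $q_k\le1$. For $M>n_0$ we get
$$L_M\le t_M^2\,\alpha_{M-1}^\gamma\,\eta_M,\qquad\eta_M:=\frac{A(n_0)}{t_M}+\max_{n_0\le n\le M}\psi_n^+ .$$

Now apply (7) with $J=MN$ and $(M-1)N<j\le MN$. The choice $l=1$ gives
$$\|z_{M,\nu}-z_{M,\nu-1}\|^2\le C_0\,\alpha_{M-1}^\gamma\,\eta_M\qquad(2\le\nu\le N). \tag{19}$$
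For an integer $k\ge1$, the choice $l=N\lceil k/\alpha_{M-1}\rceil$, together with (18), gives
$$\mu_M\le e^{-k}\max_{n\le M}\mu_n+\big(C_0(2Nk)^\gamma\eta_M\big)^{1/2}. \tag{20}$$

First take $n_0=k=1$. Whenever $M\ge2$ and $\mu_M=\max_{n\le M}\mu_n$, inequality (20) yields
$$(1-e^{-1})\mu_M\le C'(1+\mu_M)^{1/2},$$
with $C'$ independent of $M$. Hence $\{\mu_n\}$ and $\{\eta_M\}$ are bounded. By (19), every weak cluster point of $\{z_{n,1}\}$ lies in $F$. Then (17) gives $\psi_n^+\to0$.

Finally, in (20) let $M\to\infty$, then $n_0\to\infty$, and then $k\to\infty$. We obtain $\mu_M\to0$. Thus $Tx_n\to0$, and $x_n\to0$ by (1). □

*4.2. Sharpness of the Constant.*

**Theorem 14.** *Let $N\ge2$ and $b>\tan(\pi/2N)$. There are a skew-adjoint $B$ on $\mathbb R^2$ with $\|B\|=b$, lines $C_1,\dots,C_N$ through $0$, and points $u,x_1$ such that the sequence (1) with $T=R_{C_N}\circ\cdots\circ R_{C_1}$ satisfies $\|x_n\|\to\infty$ for all weights satisfying (2).*

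*Proof.* In $\mathbb C$ take $Bx=-ibx$, $\omega=e^{i\pi/N}$ and $C_\nu=\mathbb R\omega^\nu$. By (5), each $R_{C_\nu}$ is real linear and $R_{C_\nu}\omega^{\nu-1}=\rho\,\omega^\nu$, where
$$\rho=\operatorname{Re}\big((1-ib)\omega\big)=\cos\frac\pi N+b\sin\frac\pi N>1 .$$
Thus $Tx=-\rho^Nx$ for real $x$. With $u=0$ and $x_1=1$ we have $|x_{n+1}|/|x_n|=(1-\alpha_n)\rho^N\to\rho^N>1$. □

**Remark 15.** Theorems 7, 10 and 13 extend the scheme of Zegeye and Shahzad [6] to retractions that need not admit any Bregman function. They do not cover all right Bregman strongly nonexpansive mappings. The tolerated skew part is unlimited for $N=1$, by Theorem 10. Its threshold is $1$ for $N=2$ and tends to $0$ as $N\to\infty$. Hence no positive bound on the departure from a gradient works for all finite families at once. We have not decided the case $\|B\|=\tan(\pi/2N)$, nor whether (16) can be omitted from Theorem 13.
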